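# The Amount of Adaptivity Needed for Query-Optimal Group Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In group testing one has to find $d$ defectives among $n$ elements by asking whether chosen subsets contain a defective. Let $d\to\infty$ and $d=o(n)$. A strategy is query-optimal if it asks $(1+o(1))d\log_2(n/d)$ queries. We measure its adaptivity in bits rather than stages, as the logarithm of the number of different sets of queries it can end up asking once its random choices are fixed. It is known that no adaptivity is needed if $d=\lceil n^\theta\rceil$ and $\theta\le\ln 2/(1+\ln 2)$. We prove that if $d\ge n^\theta$ for any fixed larger $\theta$, then every query-optimal strategy with constant success probability needs $\Omega(d)$ bits, whatever the number of stages. If the outcome must be verified, this holds however slowly $d$ grows. The order is tight. In both cases, strategies that ask almost all their queries in the first stage need $\Omega(d\log(n/d))$ bits. The proofs rest on an entropy inequality for sparse independent noise. It also shows that almost disjunctive list-decoding codes of strength $d$ have capacity at most $(1-c)/d$, for an absolute constant $c>0$ and all large $d$.

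**Keywords:** group testing, adaptivity, feedback, entropy, lower bound, almost disjunct matrix

## 1 Introduction

Among $n$ elements, an unknown set of $d$ elements is defective. A searcher may query any subset, called a pool, and learns whether it is positive (contains a defective) or negative. Group testing is the task of finding the defectives with few queries. It is used in screening and in multiple access communication; see [2] for a survey.

We write $\ell:=\log(n/d)$, and $\log$ has base 2. Unless stated otherwise, $d$ is known, strategies may be randomized, and query bounds hold for every run. If $d=o(n)$, the entropy lower bound says that constant success probability requires $(1-o(1))d\ell$ queries. We call a strategy *query-optimal* if it asks $(1+o(1))d\ell$ queries. Its outcome is *verified* if the answers prove it correct without any assumption on the number of defectives. In particular, every element outside the output must then lie in a negative pool.

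Damaschke and Sheikh Muhammad [8] asked how little adaptivity is compatible with query-optimality, and they counted stages of parallel queries. Their strategies first separate the defectives and then search for each one on its own. This gives a verified outcome in two stages if $d=n^{o(1)}$, and an optimal expected query number in four stages for any vanishing rate of defectives. For $d=\lceil n^\theta\rceil$ the number of stages has since been settled. Building on work of Scarlett [17], Coja-Oghlan, Gebhard, Hahn-Klimroth and Loick [6] showed that two stages always suffice for success with high probability, and that one stage suffices if and only if

$$\theta\le\theta^*:=\frac{\ln 2}{1+\ln 2}\approx 0.409 .$$

Counting stages does not tell how strongly the pools depend on the answers. A second stage may be one of two prepared alternatives, or it may have to be built around a list of all defectives. We therefore count bits. A *design* is a set of pools, and the design of a run consists of all pools queried in it. The *adaptivity* of a deterministic strategy is the logarithm of the number of designs that can occur. For a randomized strategy we take the maximum over its random choices.

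One-stage strategies have adaptivity 0. If the party that prepares the pools receives only $a$ bits in total from the party that sees the answers, then the adaptivity is at most $a$. Thus a lower bound on adaptivity is also a lower bound on feedback in a multiple access channel. Limited feedback has been studied for scheduling known users [12] and for secrecy in group testing [5].

*The main result of this paper is that, as soon as $d\ge n^\theta$ for a fixed $\theta>\theta^*$, query-optimality costs a constant number of bits of adaptivity per defective, no matter how many stages are used.* This holds for all such $d=o(n)$ and any constant success probability (Theorem 3). By [6], the threshold $\theta^*$ is exact. For verified outcomes there is no threshold: the bound holds whenever $d\to\infty$ and $d=o(n)$ (Theorem 4). Combining the separation idea of [8] with minimal perfect hashing [10, 12] shows that $O(d)$ bits are enough (Proposition 1). So the least adaptivity jumps from 0 to $\Theta(d)$ at $\theta^*$.

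It was observed in [8] that its two-stage strategy does the main work in stage 2, whereas earlier ones do it in stage 1. Theorems 3 and 4 show that this order matters. Under their assumptions, a query-optimal strategy that asks all but $o(d\ell)$ of its queries in stage 1, as the two-stage strategy of [6] does, needs $\Omega(d\ell)$ bits. Up to a constant factor, this is as much as sending back all the answers.

Both theorems follow from a statement about a single design (Theorem 2). Call an element a *candidate* if it lies in no negative pool. Theorem 4 of [8] bounds the number of candidates from below when there is one defective. For many defectives, the known sharp bounds [1, 4, 6, 15] use positive correlation inequalities. They concern the expected number of candidates, or the probability that one design succeeds. Related averages are studied in [3, 11]. Such bounds can be caused by rare local configurations of defectives, which a little feedback might repair. We need a bound that holds outside a $2^{-\Omega(d)}$ fraction of the defective sets, and we obtain it from entropy instead. As a by-product we improve, for all large $d$, the upper bound $1/d$ on the capacity of almost disjunctive list-decoding codes. Improving this bound was posed as an open problem in [9].

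Our lower bounds use a compactness argument, and we do not determine their constants. The proofs are self-contained, apart from standard facts and one inequality of Marton [13].

## 2 Entropy Deficiency under Sparse Independent Noise

All random variables below have finite range. A subset $W$ of $[t]=\{1,\dots,t\}$ is identified with its indicator vector, and $W_R$ denotes its bits at the positions in $R$. The *deficiency* of a random set $W$ on a fixed set $R$ is $\Delta(W_R):=|R|-H(W_R)$. It is nonnegative and grows with $R$. We write $\Delta(W):=t-H(W)$. An *$s$-sample* of a set contains each member with probability $s$, by fresh independent coin flips.

Let $h$ be the binary entropy function and $\varphi:=1-h$. We have $\varphi(v)\le 1-2v$ for $v\le 1/2$, and $\varphi''\ge 2$. Hence, if $v$ and $w$ are conditional probabilities of the same event and $w$ is conditioned on more information, then

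$$\mathbb E\varphi(w)-\mathbb E\varphi(v)\ge\mathbb E(w-v)^2. \tag{1}$$

This remains true on any event determined by the coarser information. By subadditivity, a random subset of an $N$-set with expected size at most $k\le N$ has entropy at most

$$k\log(eN/k). \tag{2}$$

The first lemma is a standard form of Han's inequality.

**Lemma 1.** *If $G\subseteq[t]$ is random and $R$ is a $\sigma$-sample of $[t]$, then $\sum_i H(G_i\mid R,G\cap R)\le H(G)/\sigma$.*

*Proof.* Give the positions independent uniform labels in $[0,1]$. Let $e_i(x)$ be the entropy of $G_i$ given the set of other positions with label below $x$ and the bits of $G$ there. The chain rule, applied in the order of the labels, gives $H(G)=\int_0^1\sum_i e_i(x)\,dx$. Each $e_i$ is nonincreasing, and $e_i(\sigma)\ge H(G_i\mid R,G\cap R)$. □

The next lemma says that a sparse set $D$ of small entropy cannot be confused with an independent small set $Q$. Whatever has been observed, a little side information ensures that almost no position of $Q$ is likely to belong to $D$. The outer loop of the proof is an energy increment argument, in the spirit of the conditioning technique of [16].

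**Lemma 2.** *For all $C,\alpha,\xi>0$ there is $p_0>0$ with the following property. Let $m>0$, and let $K$ and the sets $D,Q\subseteq[t]$ be functions of a random variable $X$. Suppose that $D$ and $Q$ are independent, that $H(D),\mathbb E|D|,\mathbb E|Q|\le Cm$, and that $\Pr(i\in D)\le p_0$ for all $i$. Then there is a random variable $\Gamma$ with*

$$I(\Gamma;X\mid K)\le\xi m\qquad\text{and}\qquad \mathbb E\,\bigl|Q\cap\{i:\Pr(i\in D\mid K,\Gamma)>\alpha\}\bigr|\le\xi m .$$

*Proof.* Put $\kappa:=\min\{\xi/2,\ \xi^2/(4C)\}$ and $r:=4C/(\alpha^2\kappa)$. Choose $\sigma,\tau\in(0,1)$ and $p_0$, in this order, so small that

$$r\sigma C(1+1/\alpha)\le\xi,\qquad \frac{2C}{\sigma\log(1/\tau)}\le\frac{\alpha\kappa}{4},\qquad \frac{p_0C}{\tau}\le\frac{\alpha\kappa}{4}.$$

We build $\Gamma$ in rounds. Let $K'$ consist of $K$ and the side information of all previous rounds. Put $a_i:=\Pr(i\in D\mid K')$ and $A:=\{i:a_i>\alpha\}$, so that $\mathbb E|A|\le Cm/\alpha$. If $\mathbb E|A\cap Q|\le\xi m$, we stop. Otherwise we perform the following round.

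Let $G:=D\cap A$. Then $H(G)\le H(D)+\mathbb E|D|\le 2Cm$. Take a $\sigma$-sample $R$ of $[t]$ and put

$$\pi_i:=\Pr(i\in G\mid R,G\cap R),\qquad W:=\{i:\pi_i\ge\tau\}.$$

We have $\mathbb E|W|\le Cm/\tau$. Since $h(\pi)\ge\pi\log(1/\tau)$ for $\pi<\tau$, Lemma 1 gives

$$\mathbb E|G\setminus W|\le\frac{\sum_i\mathbb E h(\pi_i)}{\log(1/\tau)}\le\frac{\alpha\kappa m}{4}.$$

The pair $(D,R)$ is independent of $Q$, and $G\cap R\subseteq D\cap R$. Hence

$$I(W;Q)\le H(G\cap R\mid D,R)\le\mathbb E|D\cap R|\le\sigma Cm .$$

Now draw $\tilde W$ from the conditional distribution of $W$ given $Q$, using fresh randomness. Then $\tilde W$ is independent of $D$, so $\mathbb E|\tilde W\cap D|\le p_0\mathbb E|W|\le\alpha\kappa m/4$.

The side information of this round is $\Gamma':=(R,G\cap R,\tilde W)$. Its cost is

$$I(\Gamma';X\mid K')\le\mathbb E|A\cap R|+I(\tilde W;Q)\le\sigma C(1+1/\alpha)m. \tag{3}$$

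The set $J:=(A\setminus W)\cup(A\cap\tilde W)$ is determined by $(K',\Gamma')$. Since $J\cap D\subseteq(G\setminus W)\cup(\tilde W\cap D)$, we have $\mathbb E|J\cap D|\le\alpha\kappa m/2$.

We claim that $\mathbb E|J|\ge\kappa m$. This is clear if $\mathbb E|A\setminus W|\ge\xi m/2$. Otherwise $\mathbb E|A\cap W\cap Q|\ge\xi m/2$. Let $\rho_i:=\Pr(i\in A\cap W\mid Q)$. Given $Q$, the events $i\in A$ and $i\in\tilde W$ are independent, and each has probability at least $\rho_i$. By the Cauchy–Schwarz inequality,

$$\mathbb E|J|\ge\mathbb E\sum_{i\in Q}\rho_i^2\ge\frac{(\mathbb E|A\cap W\cap Q|)^2}{\mathbb E|Q|}\ge\kappa m .$$

Let $a_i':=\Pr(i\in D\mid K',\Gamma')$. Since $J\subseteq A$,

$$\mathbb E\sum_{i\in J}(a_i-a_i')\ge\alpha\mathbb E|J|-\mathbb E|J\cap D|\ge\alpha\mathbb E|J|/2 .$$

Another application of Cauchy–Schwarz gives

$$\mathbb E\sum_i a_i'^2-\mathbb E\sum_i a_i^2=\mathbb E\sum_i(a_i'-a_i)^2\ge\alpha^2\kappa m/4 .$$

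But $\mathbb E\sum_i a_i^2$ never exceeds $\mathbb E|D|\le Cm$. So we stop after at most $r$ rounds. By (3) and the chain rule, the total cost is at most $\xi m$. □

We come to the central inequality. In our application, $V$ is the set of pools hit by most of the defectives, $D$ is the set hit by the remaining few, and $V\cup D$ is almost uniformly distributed. The set $V$ falls short of uniform, because the entropy of $D$ is missing. The theorem says that this shortfall is fragile: it disappears when any constant fraction of the positions is erased. The proof exchanges one observation for another a few positions at a time, like the sum identity of Csiszár and Körner [7]. It differentiates entropy as in the area theorem of coding theory [14].

**Theorem 1.** *Consider a sequence of instances, each consisting of a number $m>0$ and two independent random subsets $V,D$ of some $[t]$. Let $Z:=V\cup D$, and suppose that*

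$$\Delta(V),\ H(D),\ \mathbb E|D|=O(m),\qquad \max_i\Pr(i\in D)=o(1),\qquad \Delta(Z)=o(m).$$

*Then, for every fixed $s_0<1$, an $s_0$-sample $T$ of $[t]$ satisfies $\mathbb E_T\,\Delta(V_T)=o(m)$.*

*Proof.* Let $c,u\ge 0$ with $s:=c+u<1$. Declare each position independently *clean* with probability $c$, *noisy* with probability $u$, and *free* otherwise. Call the three sets $T,N,F$. We observe $K:=(T,N,V_T,Z_N)$ and put

$$f(c,u):=\mathbb E|T\cup N|-H(V_T,Z_N\mid T,N).$$

We must show $f(s_0,0)=o(m)$, and we know that $f(0,u)\le\Delta(Z)=o(m)$. Given $D$, the observation reveals $V$ on all but $|D|$ positions of $T\cup N$. By independence, $0\le f\le\Delta(V)+\mathbb E|D|=O(m)$.

For $W\in\{V,Z\}$ and any variable $L$ that determines $T$ and $N$, let

$$\Phi(W\mid L):=\frac1{1-s}\,\mathbb E\sum_{i\in F}\varphi\bigl(\Pr(i\in W\mid L)\bigr).$$

The function $f$ is a polynomial, and differentiating position by position gives

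$$\partial_cf=\Phi(V\mid K),\qquad \partial_uf=\Phi(Z\mid K).$$

Both derivatives are nonnegative, and by (1) they are nondecreasing in $c$ and in $u$. So $f$ is convex in each argument, and its derivatives are $O(m/\eta)$ where $c+u\le 1-\eta$.

Suppose that $f(s_0,0)/m$ stays bounded away from 0 along a subsequence. By the Arzelà–Ascoli theorem we may assume that $f/m$ converges locally uniformly to a locally Lipschitz function $\psi$. Put $g:=\psi(\cdot,0)$. We will prove that

$$\partial_c\psi(c,u)\le\partial_u\psi(c,u) \tag{4}$$

at every interior point where $\psi$ is differentiable and $g$ is differentiable at $c+u$. Almost every point is of this kind. Hence $r\mapsto\psi(s-r,r)$ is nondecreasing for almost every $s$, and by continuity for all $s$. This gives $\psi(s_0,0)\le\psi(0,s_0)=0$, a contradiction.

Fix such a point. Let $K^*:=(T,N,V_{T\cup N})$ be the noise-free observation, and let $v_i^*:=\Pr(i\in V\mid K^*)$. Derivatives of convex functions converge wherever the limit is differentiable. Therefore

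$$\Phi(V\mid K)/m\to\partial_c\psi(c,u),\qquad \Phi(V\mid K^*)/m\to g'(s). \tag{5}$$

Fix $\xi\in(0,1/2)$. There is $\alpha\in(0,1)$ such that

$$\varphi(v)\le(1+\xi)\varphi(z)+\xi(z-v)\qquad\text{whenever }0\le z-v\le\alpha. \tag{6}$$

Indeed, near $z=1/2$ we have $|\varphi'|\le\xi$. Elsewhere $\varphi(z)$ is bounded away from 0, and $\varphi$ is uniformly continuous.

Let $Q:=\{i\in F: v_i^*<1/2-\xi\alpha\}$. This set is independent of $D$, and $\mathbb E|Q|=O(m)$ by (5). Apply Lemma 2 with $X:=(V,D,T,N)$, letting its error parameter tend to 0 slowly. We obtain $\Gamma$ such that, with

$$a_i:=\Pr(i\in D\mid K,\Gamma),\qquad A:=\{i\in F:a_i>\alpha\},$$

we have $I(\Gamma;X\mid K)=o(m)$ and $\mathbb E|A\cap Q|=o(m)$. Note that $\mathbb E|A|\le\mathbb E|D|/\alpha$.

Next we show that $\Gamma$ has almost no effect on the derivatives. For fixed $0<\delta<1-s$, let $R$ be a $\delta/(1-s)$-sample of $F$. By subadditivity of entropy,

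$$\begin{aligned}f(c,u+\delta)-f(c,u)&=\mathbb E|R|-H(Z_R\mid K,R)\\&\ge\mathbb E|R|-H(Z_R\mid K,\Gamma,R)-I(\Gamma;X\mid K)\\&\ge\delta\,\Phi(Z\mid K,\Gamma)-o(m).\end{aligned}$$

Passing to the limit and then letting $\delta\to0$, we get

$$\limsup\Phi(Z\mid K,\Gamma)/m\le\partial_u\psi(c,u). \tag{7}$$

We argue in the same way for $V$. The set $D$ is independent of $(V,T,N)$. Moreover $I(\Gamma;X\mid K^*,D)\le I(\Gamma;X\mid K)$, because $(K^*,D)$ is a function of $X$ that determines $K$. Hence

$$f(s+\delta,0)-f(s,0)=\mathbb E|R|-H(V_R\mid K^*,D,R)\ge\delta\,\Phi(V\mid K^*,D,\Gamma)-o(m),$$

and so $\limsup\Phi(V\mid K^*,D,\Gamma)/m\le g'(s)$. Put $w_i:=\Pr(i\in V\mid K^*,D,\Gamma)$. By (1) and (5),

$$\mathbb E\sum_{i\in F}(w_i-v_i^*)^2=o(m). \tag{8}$$

Finally let $v_i:=\Pr(i\in V\mid K,\Gamma)$ and $z_i:=\Pr(i\in Z\mid K,\Gamma)$. Then $0\le z_i-v_i\le a_i$. For $i\in F\setminus A$, inequality (6) gives

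$$\varphi(v_i)\le(1+\xi)\varphi(z_i)+\xi a_i.$$

For $i\in A$ we use $\varphi(v_i)\le\varphi(z_i)+(1-2v_i)^+$. Since $v_i=\mathbb E[w_i\mid K,\Gamma]$, Jensen's inequality, (8) and Cauchy–Schwarz yield

$$\begin{aligned}\mathbb E\sum_{i\in A}(1-2v_i)^+&\le\mathbb E\sum_{i\in A}\bigl((1-2v_i^*)^++2|w_i-v_i^*|\bigr)\\&\le2\xi\alpha\,\mathbb E|A|+\mathbb E|A\cap Q|+o(m)\le2\xi\,\mathbb E|D|+o(m).\end{aligned}$$

Summing over $F$, we obtain

$$\Phi(V\mid K)\le\Phi(V\mid K,\Gamma)\le(1+\xi)\Phi(Z\mid K,\Gamma)+\frac{3\xi\,\mathbb E|D|}{1-s}+o(m).$$

Divide by $m$, use (5) and (7), and let $\xi\to0$. This proves (4). □

**Remark:** Independence is essential. Divide $[t]$ into blocks of size $m$, where $\log t\le m=o(t)$, and pick one block at random. Let $D$ be a uniform subset of this block, and let $V$ be a uniform subset of the other blocks. Then $Z$ is uniform, but the empty block of $V$ remains visible after erasures. This is what happens when the defectives have been separated as in [8].

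## 3 Candidates Left by Designs Close to the Entropy Lower Bound

Fix a design with pools $P_1,\dots,P_t$. The *column* of an element $x$ is $c(x):=\{i:x\in P_i\}$. The *outcome vector* of a set $S$ is $Y(S):=\bigcup_{x\in S}c(x)$. Thus $x$ is a candidate for $Y(S)$ if and only if $c(x)\subseteq Y(S)$.

The next theorem says that a design which tells many defective sets apart with nearly the minimum number of pools must leave many candidates. We allow each defective set to carry a short label, which will stand for the result of later stages. For a first reading, take a single label whose set contains all elements.

**Theorem 2.** *For every $\gamma>0$ there is $\varepsilon>0$ such that the following holds for all $d,\ell\ge1/\varepsilon$. Fix a design with $t\le(1+\varepsilon)d\ell$ pools and a family $\mathcal S$ of $d$-sets. Give every $S\in\mathcal S$ one of at most $2^{\varepsilon d\ell}$ labels $\mu(S)$, and give every label $\mu$ a set $A_\mu$ of elements. Suppose that, for all $S\in\mathcal S$:*

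*(a) $Y(S)$ and $\mu(S)$ together determine $S$ within $\mathcal S$;*

*(b) $A_{\mu(S)}$ contains $S$, and it contains at most $n2^{-(\ln2+\gamma)\ell}$ candidates for $Y(S)$.*

*Then $|\mathcal S|<2^{-\varepsilon d}\binom nd$.*

*Proof.* Suppose that for some $\gamma$ there is a sequence of counterexamples with $\varepsilon\to0$. Let $S$ be uniform in $\mathcal S$, and write $Y:=Y(S)$ and $\mu:=\mu(S)$. By (a),

$$H(Y)\ge H(S)-H(\mu)\ge d\ell-\varepsilon d-\varepsilon d\ell.$$

Hence $t=(1+o(1))d\ell$ and $\Delta(Y)=o(t)$.

We note two consequences. First, $\sum_i\varphi(\Pr(i\in Y))\le\Delta(Y)$, and so $\sum_i|\Pr(i\in Y)-1/2|=o(t)$. Second, every random subset $S_0\subseteq S$ satisfies $H(Y)\le H(S_0)+t-\mathbb E|Y(S_0)|$. With (2) this gives

$$\mathbb E|S_0|=o(d)\quad\Longrightarrow\quad\mathbb E|Y(S_0)|=o(t). \tag{9}$$

*Making the defectives independent.* List $S$ in random order as $(x_1,\dots,x_d)$. The relative entropy of this vector with respect to the uniform distribution on $[n]^d$ is at most $\varepsilon d+d\log(n/(n-d))=o(d)$. Marton's inequality [13] states that a vector of length $d$ with relative entropy $k$ bits with respect to a product distribution can be coupled to that distribution with expected Hamming distance at most $\sqrt{dk\ln2/2}$. So there are independent uniform elements $x_1',\dots,x_d'$ such that $J:=\{j:x_j\ne x_j'\}$ has $\mathbb E|J|=o(d)$.

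*Trimming the design.* Fix an integer $M\ge2$. Choose a maximal set of incidences $x\in P_i$ in which every element occurs at most $\lceil M\ell\rceil$ times and every pool at most $\lceil Mn/d\rceil$ times. Elements and pools that reach their limit are called *saturated*. The chosen incidences define pools $P_i'\subseteq P_i$ and columns $c'(x)\subseteq c(x)$. Let $\lambda_i:=d|P_i'|/n\le2M$.

The set $\bigcup_jc'(x_j')$ contains position $i$ with probability at least $1-e^{-\lambda_i}$. In expectation it has at most $2M\ell\,\mathbb E|J|=o(t)$ positions outside $Y$. By the first consequence above, $\sum_i(1/2-e^{-\lambda_i})^+=o(t)$. Thus

$$I_0:=\{i:\lambda_i>\ln2+1/M\}$$

has size $o(t)$. This holds for every fixed $M$. We may therefore let $M\to\infty$ so slowly that $M|I_0|=o(t)$ and $M\ell\,\mathbb E|J|=o(t)$.

Now $\sum_i\lambda_i=O(t)$, so $O(n\ell)$ incidences were chosen, and only $O(n/M)=o(n)$ elements are saturated. All saturated pools have their index in $I_0$. Empty the pools $P_i'$ with $i\in I_0$, and keep the notation $c'$ and $\lambda_i$ for the result. Then $\lambda_i\le\ln2+o(1)$ for all $i$. By maximality, every unsaturated element $x$ has $c'(x)=c(x)\setminus I_0$.

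Let $S_0$ consist of the saturated elements of $S$ and the $x_j$ with $j\in J$. Then $\mathbb E|S_0|=o(d)$. Define the set of exceptional positions

$$F:=I_0\cup Y(S_0)\cup\bigcup_{j\in J}c'(x_j').$$

By (9) we have $\mathbb E|F|=o(t)$, and by construction

$$c(x_j)\setminus F=c'(x_j')\setminus F\qquad\text{for all }j. \tag{10}$$

So $Z:=\bigcup_jc'(x_j')$ agrees with $Y$ outside $F$, and (2) gives $\Delta(Z)=o(t)$.

*A small group of defectives.* Let $\omega=o(t)$ be a common upper bound for the following quantities:

- $d$, $H(\mu)$ and $\Delta(Z)$;
- the bound (2) for subsets of $[t]$ of expected size at most $\mathbb E|F|$;
- the bound (2) for subsets of $[n]$ of expected size at most $2\mathbb E|J|$.

Put $b:=\lceil d\sqrt{\omega/t}\,\rceil$ and $m:=b\ell$. Then $b=o(d)$ and $\omega=o(m)$. In particular $d/b=o(\ell)$. Define

$$B:=\{x_1,\dots,x_b\},\quad B':=\{x_1',\dots,x_b'\},\quad D:=\bigcup_{j\le b}c'(x_j'),\quad V:=\bigcup_{j>b}c'(x_j').$$

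The sets $V$ and $D$ are independent, and $Z=V\cup D$. We have $\Pr(i\in D)\le b\lambda_i/d=o(1)$ and $\mathbb E|D|\le(\ln2+o(1))m$. By (2), $H(D)\le H(B')=O(m)$. Also $\Delta(V)\le\Delta(Z)+H(D)=O(m)$. Thus Theorem 1 applies.

Fix $s<1$, let $T$ be an $s$-sample of $[t]$, and put

$$U:=(V\cap T)\cup D.$$

The information $I(B';U)$ is at most the expected relative entropy of $U$ given $B'$ with respect to any fixed distribution. We use the distribution of an $s/2$-sample of $[t]$. Each position in $D$ contributes $\log(2/s)$. Outside $D$, the set $U$ equals $V\cap T$, which is independent of $B'$. By data processing, these positions contribute at most $\mathbb E_T\Delta(V_T)=o(m)$. Hence

$$I(B';U)\le\bigl(\ln2\cdot\log(2/s)+o(1)\bigr)m. \tag{11}$$

*Few candidates reveal too much.* Let $U^*:=(U\setminus F)\cup(Y\cap F)$. By (10),

$$Y(B)\subseteq U^*\subseteq Y .$$

Therefore the set $\{x\in A_\mu:c(x)\subseteq U^*\}$ contains $B$. By (b) it has at most $N:=n2^{-(\ln2+\gamma)\ell}$ elements. Thus $H(B\mid U^*,\mu)\le b\log(eN/b)$.

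On the other hand, $H(S)+\log\binom db=H(S,B)\le H(B)+\log\binom{n-b}{d-b}$. This implies

$$H(B)\ge\log\binom nb-\varepsilon d\ge b\log(n/b)-d.$$

Consequently,

$$I(B;U^*,\mu)\ge(\ln2+\gamma)m-o(m). \tag{12}$$

The sets $B$ and $B'$ differ in at most $2|J|$ elements, and $U$ and $U^*$ differ only inside $F$. So

$$I(B;U^*,\mu)\le I(B';U)+H(B\mid B')+H(U^*\mid U)+H(\mu)\le I(B';U)+3\omega .$$

Now (11) and (12) give $\ln2+\gamma\le\ln2\cdot\log(2/s)$. This is false for $s$ close to 1. □

**Remarks:**

(1) The constant $\ln2$ in (b) cannot be lowered. For $d=\lceil n^{\theta^*}\rceil$, the one-stage design of [6] identifies almost all $d$-sets with $(1+o(1))d\ell$ pools. By Lemma 3 below, half of them leave only $O(n/d)=O(n2^{-(\ln2)\ell})$ candidates.

(2) For $\gamma<1-\ln 2$, the conclusion is best possible up to the constant in the exponent. Split the elements into $d$ equal blocks, and use Spencer's design (see the proof of Proposition 1) in each block. This takes $(1+o(1))d\ell$ pools. Every set with one defective per block leaves only $d$ candidates, and these sets make up at least an $e^{-d}$ fraction of all $d$-sets.

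A first consequence concerns "trivial" two-stage strategies, which test the candidates of stage 1 individually.

**Corollary 1.** *There is an absolute constant $\varepsilon>0$ such that, for $d,\ell\ge1/\varepsilon$ and any design with at most $(1+\varepsilon)d\ell$ pools, less than a $2^{-\varepsilon d}$ fraction of the $d$-sets leave at most $d2^{\varepsilon\ell}$ candidates.*

*Proof.* Let $\varepsilon_0$ be given by Theorem 2 for $\gamma=0.2$, and let $\varepsilon:=\min\{\varepsilon_0/3,\,0.1\}$. Label each such set by its rank among the $d$-subsets of its candidates. This needs at most $(e2^{\varepsilon\ell})^d\le2^{\varepsilon_0d\ell}$ labels. Let every $A_\mu$ contain all elements. Then (a) holds, and so does (b), because $d2^{\varepsilon\ell}=n2^{-(1-\varepsilon)\ell}$. □

The capacity $C_L(d)$ of [9] is the largest asymptotic ratio $(\log n)/t$ for which almost all $d$-sets leave fewer than $L$ nondefective candidates, where $d$ and $L$ are fixed. The bounds given there are $\ln2/d<C_L(d)\le1/d$. Corollary 1 yields $C_L(d)\le1/((1+\varepsilon)d)$ for every $L$ and all $d\ge1/\varepsilon$.

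## 4 Linear versus Sublinear Adaptivity

To apply Theorem 2 we need to know that successful runs leave few candidates. This is true even if $d$ is known exactly and no verification is asked for. The argument is a counting version of the classical relation between separable and disjunct matrices.

**Lemma 3.** *For each $d$-set $S$ that a deterministic strategy identifies correctly, let $N(S)$ be the number of candidates at the end of the run. Then $\sum_S(N(S)-d)\le\binom n{d+1}$.*

*Proof.* If $x\notin S$ is a candidate, then $S\cup\{x\}$ gives the same answer as $S$ to every query of the run. Running the strategy on $S\cup\{x\}$ therefore produces the output $S$. Hence the $(d+1)$-set $S\cup\{x\}$ determines both $S$ and $x$. □

We can now prove the main result.

**Theorem 3.** *For every $\theta\in(\theta^*,1)$ there is $\varepsilon>0$ with the following property. Let $p>0$, let $d\ge n^\theta$, and let $\ell$ be large enough in terms of $\theta$ and $p$. Consider any strategy that identifies $d$ defectives with probability at least $p$ by at most $(1+\varepsilon)d\ell$ queries, in any number of stages. Then:*

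*(i) its adaptivity is at least $\varepsilon d$;*

*(ii) if it asks at most $\varepsilon d\ell$ queries after stage 1, its adaptivity is at least $\varepsilon d\ell$.*

*Proof.* Put $\kappa:=\min\{1,\theta/(1-\theta)\}$. Since $\theta>\theta^*$, we have $\kappa>\ln2$. Let $\varepsilon_0$ be given by Theorem 2 for $\gamma:=(\kappa-\ln2)/2$, and put $\varepsilon:=\varepsilon_0/2$. Note that $d$ is large when $\ell$ is, because $d\ge n^\theta\ge 2^{\theta\ell}$.

Fix the random choices so that at least a $p$ fraction of all $d$-sets are identified. We have $\binom n{d+1}\le\frac nd\binom nd$. So, by Lemma 3, at least a $p/2$ fraction of all $d$-sets are identified and leave at most $d+2n/(pd)$ candidates. Let $\mathcal G$ be the family of these sets.

From $d\ge n^\theta$ we get $\log d\ge\kappa\ell$. Thus both $d=n2^{-\ell}$ and $n/d$ are at most $n2^{-\kappa\ell}$. For large $\ell$, every set in $\mathcal G$ therefore leaves at most $n2^{-(\ln2+\gamma)\ell}$ candidates. Also $p/2\ge2^{-\varepsilon d}$ for large $d$.

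Suppose that (i) fails. Then one design is used for a subfamily $\mathcal S\subseteq\mathcal G$ with $|\mathcal S|\ge2^{-2\varepsilon d}\binom nd$. Different members of $\mathcal S$ have different outcome vectors on this design, since otherwise their runs would coincide. This contradicts Theorem 2 with a single label whose set contains all elements.

Suppose that (ii) fails. Apply Theorem 2 to the design of stage 1 and to $\mathcal S:=\mathcal G$. Label $S$ by the design of its run together with the answers to the pools not asked in stage 1. There are at most $2^{2\varepsilon d\ell}$ labels. Let $A_\mu$ be the set of elements that lie in none of the later negative pools. The answers of stage 1 and the label determine the run, so (a) holds. The stage-1 candidates in $A_\mu$ are exactly the candidates at the end of the run, so (b) holds. Again we have a contradiction. □

For verified outcomes no growth condition on $d$ is needed, and the success probability may be exponentially small.

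**Theorem 4.** *There is an absolute constant $\varepsilon>0$ such that, for all $d,\ell\ge1/\varepsilon$, conclusions (i) and (ii) of Theorem 3 hold for every strategy that asks at most $(1+\varepsilon)d\ell$ queries and, when there are $d$ defectives, returns a verified outcome with probability at least $2^{-\varepsilon d}$.*

*Proof.* Let $\varepsilon_0$ be given by Theorem 2 for $\gamma=0.3$, and put $\varepsilon:=\varepsilon_0/2$. Fix the random choices so that the family $\mathcal G$ of $d$-sets with a verified outcome has at least $2^{-\varepsilon d}\binom nd$ members. Each of them leaves exactly $d=n2^{-\ell}\le n2^{-(\ln2+\gamma)\ell}$ candidates. The last two paragraphs of the previous proof now apply unchanged. □

It remains to see that the order $d$ is attained. The strategy below is the separation scheme of [8], with the separating partition named by a minimal perfect hash function [10]. Kang and Yu [12] name collision-free schedules in the same way.

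**Proposition 1.** *If $d\to\infty$ and $d=o(n)$, there is a four-stage strategy with $(1+o(1))d\ell$ queries and adaptivity at most $(\log e+o(1))d$ that returns a verified outcome with probability $1-o(1)$ whenever at most $d$ defectives are present.*

*Proof.* We use two known subroutines.

*Screening.* Suppose that at most $r$ of some items are positive. Query $\lceil e(r+1)\ln(1/\eta)\rceil$ pools, each a $1/(r+1)$-sample of the items, and discard all items in negative pools. A given pool discards a given negative item with probability at least $1/(e(r+1))$. So this item survives with probability at most $\eta$.

*Spencer's design* [18]. Give the elements of a block distinct $u/2$-subsets of $[u]$ as columns. The number of positive pools is 0, exactly $u/2$, or larger, according as the block has no, one, or several defectives. In the first two cases, the status of every element of the block is verified.

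Put $K:=\lceil\ell^2\rceil$, $k:=\lfloor d/\ell^{3/2}\rfloor$, $d':=d+k$ and $q:=Kd'$. All random objects are drawn in advance.

In stage 1, partition the elements at random into $q$ cells whose sizes differ by at most 1. Screen the cells with $r=d$ and $\eta=K^{-2}$. The expected number of surviving negative cells is at most $2d/K$. So is the expected number of defectives that share their cell with another defective. By Markov's inequality, both numbers are at most $k$ with probability $1-O(\ell^{-1/2})$. In this case at most $d'$ cells survive.

For stage 2, prepare $\lceil de^{d'}\rceil$ independent random partitions of the cells into $d'$ blocks of $K$ cells. Each of them puts the surviving cells into different blocks with probability at least $d'!/d'^{\,d'}\ge e^{-d'}$. With probability at least $1-e^{-d}$ one of them does, and we take the first. Every block has at most $2n/d$ elements. Apply Spencer's design to each block, with $u=\ell+O(\log\ell)$. Call a block *crowded* if it has several defectives. The crowded blocks contain at most $k$ defectives altogether. If there is no crowded block, we are done.

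In stage 3, screen the at most $2kn/d$ elements of the crowded blocks with $r=k$ and $\eta=(d/n)^2$. With probability $1-o(1)$, at most $2k$ elements survive. In stage 4, test them individually.

The strategy stops without output if more than $d'$ cells survive, no partition is suitable, more than $k$ blocks are crowded, or more than $2k$ elements survive. Any output is verified. The number of queries is

$$O(d\log\ell)+d'u+O(k\ell)=(1+o(1))d\ell.$$

The design is determined by the index of the partition, the set of crowded blocks, the set of surviving elements, and the stage at which the strategy stops. These take $d'\log e+O(\log d)$, $o(d)$, $O(k\ell)=o(d)$ and $O(1)$ bits, respectively. □

Theorem 1.2 of [6] gives a one-stage design that identifies $d=\lceil n^\theta\rceil$ defectives with high probability by $(1+o(1))\max\{1-\theta,\ \theta/\ln2\}\,d\log n$ queries. Together with our results it yields the following.

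**Corollary 2.** *Consider query-optimal strategies with success probability $1-o(1)$.*

*(i) For $d=\lceil n^\theta\rceil$ with fixed $0<\theta<1$, the least possible adaptivity is 0 if $\theta\le\theta^*$, and $\Theta(d)$ if $\theta>\theta^*$.*

*(ii) If the outcome must be verified, the least possible adaptivity is $\Theta(d)$ whenever $d\to\infty$ and $d=o(n)$.* □

**Remarks:**

(1) In [8] an outcome is verified under the promise that at most $d$ defectives exist. Theorem 4 covers this notion too, with a smaller $\varepsilon$. Apply its proof to sets of $d-1$ defectives, for which the promise does not exclude a further one.

(2) A strategy that asks $k$ queries in any manner and then one final stage has adaptivity at most $k$. The verified two-stage strategy of [8] spends $O(d\log d)$ queries on its first stage. By Theorem 4, no query-optimal verified two-stage strategy can manage with $o(d)$ queries there.

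(3) We do not know the exact number of bits per defective. For verified outcomes, the natural guess is the constant $\log e$ of Proposition 1. Our proof needs the group $B$ to be a vanishing fraction of the defectives, so it says nothing about designs for a small fixed number of defectives. In particular, it does not decide whether $C_L(2)<1/2$. It also remains open whether $o(d)$ bits of adaptivity can improve at all on the leading term of the best one-stage query number.
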